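# Quantile Regression with ℓ₁-regularization and Gaussian Kernels: Cauchy Noise is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression is usually expected to be insensitive to the tails of the noise. We show that this is false for the learning scheme based on ℓ₁-regularization and Gaussian kernels. Suppose that the quantile function on $[0,1]^n$ has Sobolev smoothness $s\ge n/2$, the inputs have a bounded density, and the noise has tails of order $t^{-\kappa}$. The best squared $L^2$ error that the scheme can guarantee from $m$ observations is $m^{-2s/(2s+n_\kappa)+o(1)}$, where $n_\kappa=n$ for $\kappa\ge1$ and $n_\kappa=\min\{n/\kappa,n+s\}$ for $\kappa<1$. The lower bound holds for a single distribution with noise independent of the input, even if an oracle chooses the width and the penalty. In contrast, the RKHS-based scheme attains the minimax exponent with no tail assumption. The two schemes therefore have the same learning exponent exactly when the noise is no heavier than Cauchy.

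**Key words and phrases.** Learning theory, Quantile regression, ℓ₁-regularization, Gaussian kernels, Heavy tails, Leverage, Lower bounds

**AMS Subject Classification Numbers:** 68T05, 62G08, 62G35

## 1 Introduction

This paper studies how heavy-tailed outputs affect kernel-based quantile regression. Let $X=[0,1]^n$ and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. For a fixed $\tau\in(0,1)$, we wish to estimate the conditional $\tau$-quantile function $f_\rho$. The pinball loss and the Gaussian kernel of width $\sigma$ are
$$L_\tau(u)=\max\{u,0\}-\tau u,\qquad K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}.$$
The standard estimator is defined in the reproducing kernel Hilbert space (RKHS) $(\mathscr H_\sigma,\|\cdot\|_\sigma)$ of $K^\sigma$ by
$$\tilde f_{\mathbf z}=\arg\min_{f\in\mathscr H_\sigma}\Big\{\frac1m\sum_{i=1}^mL_\tau(f(x_i)-y_i)+\gamma\|f\|_\sigma^2\Big\}.\tag{1.1}$$
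To obtain sparse solutions, Shi, Huang, Tian and Suykens [13] studied the linear program
$$\hat f_{\mathbf z}\in\arg\min_{f\in\mathscr H_{\mathbf z,\sigma}}\Big\{\frac1m\sum_{i=1}^mL_\tau(f(x_i)-y_i)+\lambda\Omega(f)\Big\}.\tag{1.2}$$
Here $\mathscr H_{\mathbf z,\sigma}$ consists of the expansions $f=\sum_i\alpha_iK^\sigma(\cdot,x_i)$, and $\Omega(f)=\sum_i|\alpha_i|$. They allowed unbounded outputs with exponential tails, and concluded that (1.2) learns essentially as well as (1.1).

Heavy tails are a main reason for using quantile regression, so we ask: *how heavy can the tails be before (1.2) falls behind (1.1)?* Write $e=y-f_\rho(x)$ for the noise. We measure its tails by an index $\kappa>0$ such that
$$\operatorname{Prob}\{|e|>t\mid x\}\le Bt^{-\kappa},\qquad t>0,\ x\in X.\tag{1.3}$$

The literature suggests that $\kappa$ should not matter. With a fixed kernel, (1.1) is consistent without moment assumptions [4]. Optimal rates without moments are known for Lipschitz losses under a local Bernstein condition [3], and for quantile trend filtering on a grid [12], which is also an ℓ₁-regularized linear program. For Gaussian kernels of varying width, Eberts and Steinwart [7] showed that (1.1) attains the minimax exponent $2s/(2s+n)$ when the outputs are bounded.

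We find that $\kappa$ does matter for (1.2). For targets of smoothness $s\ge n/2$, its exact worst-case learning exponent is $2s/(2s+n_\kappa)$, where
$$n_\kappa=\begin{cases}n,&\kappa\ge1,\\ n/\kappa,&\frac n{n+s}\le\kappa\le1,\\ n+s,&0<\kappa\le\frac n{n+s}.\end{cases}\tag{1.4}$$
The exponent of (1.1) remains $2s/(2s+n)$ for all tails.

The reason is that both terms in (1.2) grow linearly. If $\lambda\ll1/m$, an isolated input can be fitted even when its output is huge, and this disturbs the estimator on a densely sampled region nearby. There can be about $\sigma^{-n}$ isolated inputs, and the largest of their outputs is about $\sigma^{-n/\kappa}$. A penalty $\lambda\gg1/m$ prevents this, but creates a bias. The quadratic penalty in (1.1) avoids both effects.

The sensitivity of linear median regression to leverage points is classical [9], and tail-dependent rates are known for nonparametric least squares [8]. To our knowledge, neither the exponent (1.4) nor a separation of (1.1) and (1.2) by the tails of the noise has been obtained before.

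Section 2 states the results. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bound. Section 6 lists open questions, and two technical lemmas are proved in the Appendix.

## 2 Main Results

Fix constants $M\ge1$, $B\ge2$ and $b,s>0$. We assume that $f_\rho$ extends to a function on $\mathbb R^n$, denoted by the same symbol, and that
$$\|f_\rho\|_{H^s(\mathbb R^n)}\le M,\qquad\|f_\rho\|_\infty\le M,\qquad h:=\frac{d\rho_X}{dx}\le B.\tag{2.1}$$
We also assume that the conditional distribution function $F_x$ of $e$ satisfies
$$b|t|\le|F_x(t)-\tau|\le B|t|,\qquad|t|\le1,\ x\in X.\tag{2.2}$$
This condition says nothing about tails. As in [7, 13], estimators are evaluated after projection.

**Definition 1.** *Let $\pi_M(t)=\max\{-M,\min\{t,M\}\}$. The error of $f$ is*
$$\operatorname{Err}(f)=\|\pi_M(f)-f_\rho\|^2_{L^2_{\rho_X}}.$$

Throughout, $\ell=\log m$. For $A\ge2$ we consider the parameter range
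$$\mathscr P_m(A)=\{(\sigma,\lambda):\ m^{-1+1/A}\le\sigma^n\le m^{-1/A},\ \ m^{-A}\le\lambda\le1\}.$$
Every choice of $\sigma$ and $\lambda$ as negative powers of $m$ allowed in [13] lies in this range for some $A$. Statements about $\hat f_{\mathbf z}$ apply to every solution of (1.2).

**Theorem 1.** *Assume (2.1) and (2.2). Let $(\sigma,\lambda)\in\mathscr P_m(A)$ and*
$$\mathscr D=\sigma^{2s}+(\lambda\sigma^{-n})^{2/3}.$$
*There are constants $C,m_0$, depending only on $n,\tau,A$ and the constants in the assumptions, such that the following hold for $m\ge m_0$.*

*(i) If (1.3) holds with $\kappa\le1$, then for $0<\delta<1$, with confidence $1-\delta-1/m$,*
$$\operatorname{Err}(\hat f_{\mathbf z})\le C\Big\{\mathscr D+\frac1m\Big(\frac{\ell^{n+4}}{\delta\sigma^n}\Big)^{1/\kappa}\Big\}.$$

*(ii) If $\lambda\ge\ell^{n+4}/m$, or if $h\ge b$ on $X$, then no tail assumption is needed. With confidence $1-1/m$,*
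$$\operatorname{Err}(\hat f_{\mathbf z})\le C\Big\{\mathscr D+\frac{\ell^{n+3}}{m\sigma^n}\Big\}.$$

The RKHS-based scheme needs neither a tail condition nor a lower bound on $h$.

**Theorem 2.** *Assume (2.1) and (2.2), and take $\sigma=m^{-1/(2s+n)}$ and $\gamma=1/m$. For large $m$, with confidence $1-1/m$,*
$$\operatorname{Err}(\tilde f_{\mathbf z})\le C\ell^{2n+6}m^{-2s/(2s+n)}.$$

Our main result is the following lower bound.

**Theorem 3.** *Let $0<\kappa<1$. Let $e$ be independent of $x$, satisfy (1.3) and (2.2), and satisfy $\operatorname{Prob}\{t\le e\le2t\}\ge bt^{-\kappa}$ for $t\ge1$. There exist $h$ and $f_\rho$ satisfying (2.1), and a sequence $m_j\to\infty$, with the following property. For all $A\ge2$ and $\epsilon>0$, with probability tending to one along $m=m_j$,*
$$\operatorname{Err}(\hat f_{\mathbf z})\ge m^{-\epsilon}\Big(\sigma^{2s}+\min\Big\{(m\sigma^n)^{-2/3},\ \frac{\sigma^{-n/\kappa}}m,\ (m\sigma^n)^{-\kappa}\Big\}\Big)\tag{2.3}$$
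*simultaneously for all $(\sigma,\lambda)\in\mathscr P_m(A)$.*

An example of such noise is Student's distribution with $\kappa$ degrees of freedom, shifted to have $\tau$-quantile zero. Since (2.3) is simultaneous, it covers cross-validation and every other data-dependent choice from $\mathscr P_m(A)$.

**Corollary 1.** *(i) Assume (1.3), (2.1) and (2.2). Take $\sigma=m^{-1/(2s+n_\kappa)}$ and $\lambda=\ell^{n+4}\sigma^{n+3s}$. Then, up to a power of $\log m$, $\operatorname{Err}(\hat f_{\mathbf z})=O(m^{-2s/(2s+n_\kappa)})$ in probability.*

*(ii) Let $\kappa<1$ and $n'_\kappa=\min\{n_\kappa,\ n+2s(1/\kappa-1)\}$. The right side of (2.3) is at least $m^{-\epsilon-2s/(2s+n'_\kappa)}$. We always have $n'_\kappa>n$, and $n_\kappa'=n_\kappa$ if $s\ge n/2$ or $\kappa\le2/3$.*

The exponent $2s/(2s+n)$ is minimax already for Gaussian noise [14]. Hence, for every $s>0$, algorithm (1.2) can guarantee the minimax exponent if and only if $\kappa\ge1$.

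**Remark 1.** The results of [13] allow square integrable $h$ and more general behavior of $F_x$ near zero. In the setting of (2.2), the best squared error they give is $m^{\epsilon-s/(s+n)}$, under exponential tails.

## 3 Framework of Convergence Analysis

The analysis separates a small set of high-leverage inputs from the rest of the sample. Tails will enter only through this set.

In Sections 3 and 4 we fix $(\sigma,\lambda)\in\mathscr P_m(A)$ and take $m$ large. The letters $C,c$ denote positive constants that may change from line to line. Put $A'=A+2+3/\kappa$, with $\kappa=1$ if (1.3) is not assumed, and let
$$\mathscr B=\{f\in\mathscr H_\sigma:\|f\|_\sigma\le m^{A'}\}.$$
Note that $\|f\|_\sigma\le\Omega(f)$ on $\mathscr H_{\mathbf z,\sigma}$. For a given $f$ we write $v_i=f(x_i)-f_\rho(x_i)$, and we set
$$\xi_i(v)=L_\tau(v-e_i)-L_\tau(-e_i),\qquad\Delta(v)=\min\{v^2,|v|\}.$$
The function $\xi_i$ is 1-Lipschitz, $\xi_i(0)=0$ and $\xi_i\ge-|e_i|$. Its conditional mean is $\int_0^v(F_{x_i}(t)-\tau)dt$. As in [12], condition (2.2) therefore gives
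$$\tfrac b2\Delta(v)\le\mathbb E[\xi_i(v)\mid x_i]\le B\Delta(v),\qquad v\in\mathbb R.\tag{3.1}$$

Partition $X$ into $\lceil1/\sigma\rceil^n$ congruent cubes. On a cube $Q$ with center $x_Q$, put $u=(x-x_Q)/\sigma$ and $\phi_\nu(x)=e^{-|u|^2/2}u^\nu/\sqrt{\nu!}$ for multi-indices $\nu$. Since $K^\sigma(x,x')=\sum_\nu\phi_\nu(x)\phi_\nu(x')$, each $f\in\mathscr H_\sigma$ equals $\sum_\nu\theta_\nu\phi_\nu$ with $\sum_\nu\theta_\nu^2=\|f\|_\sigma^2$. For $k=\lceil\ell\rceil$ we have $\sum_{|\nu|\ge k}\phi_\nu^2\le n^k/k!$ on $Q$, and this decays faster than every power of $m$.

Let $\phi=((\phi_\nu)_{|\nu|<k},f_\rho/M)\in\mathbb R^d$, so that $d\le C\ell^n$ and $|\phi|^2\le2$. For each $f\in\mathscr B$ there is then $\theta\in\mathbb R^d$ with
$$|\theta|\le\bar R:=2m^{A'},\qquad|f-f_\rho-\theta\cdot\phi|\le m^{-2}\ \text{ on }Q.\tag{3.2}$$

The next lemma combines iterative outlier removal [6] with a determinant potential of the kind used in [1].

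**Lemma 1.** *For each $Q$, the set $\{i:x_i\in Q\}$ has a partition $S_Q\cup T_Q$, independent of the outputs, such that $|S_Q|\le C\ell^{n+3}$ and*
$$\phi(x_i)^{\top}G^{-1}\phi(x_i)\le\ell^{-2}\quad(i\in T_Q),\qquad\text{where }\ G=\bar R^{-2}I+\sum_{i\in T_Q}\phi(x_i)\phi(x_i)^{\top}.$$

*Proof.* Start with all indices in $T_Q$. As long as some index violates the inequality, move it to $S_Q$ and update $G$. Each move multiplies $\det G$ by $1-\phi(x_i)^\top G^{-1}\phi(x_i)<\exp(-\ell^{-2})$. The determinant always lies between $\bar R^{-2d}$ and $(\bar R^{-2}+2m)^d$. Hence there are at most $\ell^2d\log(1+2m\bar R^2)\le C\ell^{n+3}$ moves. □

Let $S=\bigcup_Q S_Q$ and $T=\bigcup_Q T_Q$. Summing over the cubes gives
$$|S|\le C\sigma^{-n}\ell^{n+3},\qquad\sup_x\sum_{i\in S}K^\sigma(x_i,x)\le C\ell^{n+3}.\tag{3.3}$$

We next build a comparison function by the stepping stone method of [16, 13], applied to noiseless data. Write $\|f\|_m^2=\frac1m\sum_if(x_i)^2$.

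**Lemma 2.** *With confidence $1-m^{-2}$, there are $f_\sigma\in\mathscr B$ and $g\in\mathscr B\cap\mathscr H_{\mathbf z,\sigma}$ such that*
$$\|f_\sigma\|_\sigma^2\le C\sigma^{-n},\qquad\|f_\sigma-f_\rho\|_m^2\le C(\sigma^{2s}+\ell/m),$$
$$\|g-f_\rho\|_m^2+\lambda\Omega(g)\le C(\mathscr D+\ell/m).$$

*Proof.* Define $f_\sigma$ by multiplying the Fourier transform of $f_\rho$ by $\chi_0(\sigma\omega)$, where $\chi_0$ is smooth, compactly supported and equal to one on the unit ball. Then $\|f_\sigma\|_\infty\le C$ and $\|f_\sigma-f_\rho\|_{L^2}^2\le C\sigma^{2s}$. The Fourier transform of the kernel is at least $c\sigma^n$ on the support of this multiplier, so $\|f_\sigma\|_\sigma^2\le C\sigma^{-n}$. Since $h\le B$, Bernstein's inequality gives the second estimate.

Let $g$ minimize $\|g-f_\sigma\|_m^2+\mu\|g\|_\sigma^2$ over $\mathscr H_\sigma$. Comparison with $f_\sigma$ gives $\|g\|_\sigma\le\|f_\sigma\|_\sigma$ and $\|g-f_\sigma\|_m^2\le C\mu\sigma^{-n}$. By the normal equations, $g\in\mathscr H_{\mathbf z,\sigma}$ has coefficients $(f_\sigma-g)(x_i)/(m\mu)$. Thus
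$$\Omega(g)\le\|g-f_\sigma\|_m/\mu\le C(\mu\sigma^n)^{-1/2}.$$
Now take $\mu=\sigma^n(\lambda\sigma^{-n})^{2/3}$. □

## 4 Concentration Estimates

### 4.1 Bounding the terms indexed by $T$

On $T$, the empirical loss is comparable to its mean uniformly over $\mathscr B$, whatever the tails are. The proof is given in the Appendix.

**Lemma 3.** *With confidence $1-m^{-2}$, every $f\in\mathscr B$ satisfies*
$$\frac b4\sum_{i\in T}\Delta(v_i)-C\sigma^{-n}\ell^{n+1}\le\sum_{i\in T}\xi_i(v_i)\le2B\sum_{i\in T}\Delta(v_i)+C\sigma^{-n}\ell^{n+1}.$$

**Lemma 4.** *With confidence $1-m^{-2}$, every $f\in\mathscr B$ satisfies*
$$m\operatorname{Err}(f)\le C\sum_{i\in T}\Delta(v_i)+C\sigma^{-n}\ell^{n+3}.$$

*Proof.* On each cube, replace $\theta$ in (3.2) by a point of an $m^{-2}$-net of the ball of radius $\bar R$. This yields a deterministic family of at most $\exp(C\sigma^{-n}\ell^{n+1})$ functions that approximates $\mathscr B$ uniformly within $Cm^{-2}$. The variables $(\pi_M(f)-f_\rho)^2(x_i)$ lie in $[0,4M^2]$. Bernstein's inequality and a union bound give
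$$m\operatorname{Err}(f)\le2\sum_{i=1}^m(\pi_M(f)-f_\rho)^2(x_i)+C\sigma^{-n}\ell^{n+1},\qquad f\in\mathscr B.$$
Bound the summands by $4M^2\Delta(v_i)$ on $T$ and by $4M^2$ on $S$, and use (3.3). □

We now work on the events of Lemmas 2–4. Put
$$\mathscr R=\mathscr D+\frac{\ell^{n+3}}{m\sigma^n},\qquad\mathscr S(f)=-\sum_{i\in S}\xi_i(v_i).$$
Let $\mathscr C$ be the set of $f\in\mathscr H_{\mathbf z,\sigma}$ whose objective value in (1.2) does not exceed that of $g$. It is convex and contains $g$ and $\hat f_{\mathbf z}$.

**Proposition 1.** *Every $f\in\mathscr C\cap\mathscr B$ satisfies*
$$\frac b4\sum_{i\in T}\Delta(v_i)+m\lambda\Omega(f)\le Cm\mathscr R+\mathscr S(f).\tag{4.1}$$

*Proof.* Up to an additive constant, $m$ times the objective is $\sum_i\xi_i(v_i)+m\lambda\Omega(f)$. For $g$, use Lemma 3 on $T$ and the inequality $\xi_i(v)\le1+v^2$ on $S$. By Lemma 2 and (3.3), the value at $g$ is at most $Cm\mathscr R$. Now apply the lower bound of Lemma 3 to $f$. □

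### 4.2 Bounding $\mathscr S$ and proofs of the upper bounds

*Proof of Theorem 1.* (i) With confidence $1-Bm^{-2}$ we have $\max_i|e_i|^\kappa\le m^3$. Comparison with the zero function then gives $\lambda\Omega(\hat f_{\mathbf z})\le M+m^{3/\kappa}$, so $\hat f_{\mathbf z}\in\mathscr B$. Since $\kappa\le1$,
$$\mathscr S(\hat f_{\mathbf z})\le\sum_{i\in S}|e_i|\le\Big(\sum_{i\in S}\min\{|e_i|^\kappa,m^3\}\Big)^{1/\kappa}.$$
Condition on the inputs, which determine $S$. By (1.3), each term of the last sum has mean at most $1+3B\ell$. By Markov's inequality and (3.3), the sum is at most $C\sigma^{-n}\ell^{n+4}/\delta$ with confidence $1-\delta$. Now apply (4.1) and Lemma 4.

(ii) We claim that every $f\in\mathscr H_{\mathbf z,\sigma}\cap\mathscr B$ satisfies
$$\mathscr S(f)\le\sum_{i\in S}|v_i|\le C|S|+\frac b8\sum_{i\in T}\Delta(v_i)+\frac{m\lambda}2\Omega(f).\tag{4.2}$$
If $m\lambda\ge\ell^{n+4}$, this holds because (3.3) gives $\sum_{i\in S}|f(x_i)|\le C\ell^{n+3}\Omega(f)$.

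Suppose instead that $h\ge b$. Divide each $Q$ into $(4nk^2)^n$ congruent subcubes, where $k=\lceil\ell\rceil$. Since $m\sigma^n\ge m^{1/A}$ and $|S_Q|\le C\ell^{n+3}$, Chernoff's bound shows that, with confidence $1-m^{-2}$, each subcube contains at least $m^{1/(2A)}$ inputs indexed by $T$.

On $Q$, the function $f$ is within $m^{-2}$ of $e^{-|u|^2/2}P(u)$, where $\deg P<k$. By Markov's inequality for derivatives of polynomials, $|P|\ge\frac12\sup_Q|P|$ on some subcube. Hence either $\sup_Q|f|\le C$, or
$$\sum_{i\in T_Q}\Delta(v_i)\ge cm^{1/(2A)}\sup_Q|f|\ge\frac8b\sum_{i\in S_Q}|v_i|.$$
Summing over $Q$ proves (4.2).

By (4.1) and (4.2), every $f\in\mathscr C$ with $\Omega(f)\le m^{A'}$ satisfies
$$\sum_{i\in T}\Delta(v_i)+m\lambda\Omega(f)\le Cm\mathscr R.\tag{4.3}$$
As $\mathscr R\le Cm^{2/3}$, this forces $\Omega(f)\le m^{A+1}$. So $\Omega$ takes no value in $(m^{A+1},m^{A'}]$ on $\mathscr C$. Also $\Omega(g)\le m^{A+1}$ by Lemma 2. Continuity along the segment from $g$ to $\hat f_{\mathbf z}$ gives $\Omega(\hat f_{\mathbf z})\le m^{A+1}$. Thus (4.3) applies to $\hat f_{\mathbf z}$, and Lemma 4 completes the proof. □

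*Proof of Theorem 2.* Choose $A$ so that the given $\sigma$ is admissible. The function $f=\tilde f_{\mathbf z}$ minimizes $\sum_i\xi_i(v_i)+\|f\|_\sigma^2$. Comparison with zero gives $\|f\|_\sigma^2\le\sum_i|f(x_i)|\le m\|f\|_\sigma$, so $f\in\mathscr B$. Comparison with $f_\sigma$, as in Proposition 1, gives
$$\frac b4\sum_{i\in T}\Delta(v_i)+\|f\|_\sigma^2\le C(m\sigma^{2s}+\sigma^{-n}\ell^{n+3})+\mathscr S(f).$$
By the reproducing property and (3.3),
$$\mathscr S(f)\le M|S|+\|f\|_\sigma\Big(\sum_{i,j\in S}K^\sigma(x_i,x_j)\Big)^{1/2}\le\|f\|_\sigma^2+C\sigma^{-n}\ell^{2n+6}.$$
The terms $\|f\|_\sigma^2$ cancel, and Lemma 4 gives the result. □

## 5 Examples of Slow Convergence

In this section the noise is as in Theorem 3. The theorem will follow from a local statement.

**Proposition 2.** *Let $U\subset X$ be a cube, $A\ge2$ and $\epsilon,\delta\in(0,1)$. For each sufficiently large $m$ there are $h_m:U\to[0,1]$ and a smooth $f_m$, supported in the interior of $U$, such that $\|f_m\|_{H^s}+\|f_m\|_\infty\le\delta$ and the following holds. Whenever $h=h_m$ and $f_\rho=f_m$ on $U$, and $|f_\rho|\le1$ on $X$, inequality (2.3) holds on all of $\mathscr P_m(A)$ with confidence $1-\delta$.*

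Fix $\eta>0$, small in terms of $n,s,\kappa,A,\epsilon$. Constants $C,c$ may now depend on $\eta,U,\delta$. In exponents, $O(\eta)$ hides a constant depending only on $n,s,\kappa$.

To each admissible $\sigma$ attach a length $w=m^{-j\eta}$, $j\in\mathbb N$, such that
$$m^{-2\eta}\le r:=w/\sigma\le m^{-\eta}.$$
A finite set of indices $j$, independent of $m$, suffices. To each such index we assign three subcubes of $U$, all pairwise disjoint, which carry the constructions of Sections 5.1, 5.3 and 5.4. Wherever $h_m$ or $f_m$ is not specified, it is zero. The constructions and the random events used below depend on $w$, but not otherwise on $(\sigma,\lambda)$. It therefore suffices to treat one $w$. Put
$$N=mw^n,\qquad W=m^{3\eta}w,\qquad t=m\lambda,\qquad k_0=\lceil A/\eta\rceil+4.$$
For small $\eta$, both $N$ and $m^{-\eta}W^{-n}$ exceed $m^{1/(2A)}$.

As in the proof of Theorem 1(i), with probability tending to one we have $\Omega(\hat f_{\mathbf z})\le m^{A'}$ on all of $\mathscr P_m(A)$. Any expansion satisfies $|\partial^\nu f|\le C_\nu\Omega(f)\sigma^{-|\nu|}$. Fix an integer $k_1\ge k_0$ with $k_1\eta\ge A'+s+3$. Taylor's theorem gives the following property.

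**(P)** If $\Omega(f)\le m^{A'}$, then on any cube of side $w$ the function $f$ is within $m^{-s-2}$ of its Taylor polynomial of degree $k_1$ at the center.

In each construction, $V$ denotes the assigned subcube and $V'$ the concentric cube of half the side. We fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $V$ and equal to one on $V'$.

### 5.1 An oscillating target

On $V$ take $h=1$ and $f_\rho(x)=a\chi(x)\sin(x^{(1)}/w')$, where $x^{(1)}$ is the first coordinate, $w'=m^{-\eta}w$ and $a=m^{-\eta}(w')^s$. The $H^s$ norm and the uniform norm of this function tend to zero, and $a\ge m^{-s-1}$.

Consider a segment of length $w$ in $V'$ parallel to the first axis. It contains at least $cm^\eta$ periods of the sine. On all but $k_1$ of them, the polynomial given by (P) for $\hat f_{\mathbf z}$ does not change sign. On a third of each such period, $f_\rho$ has the opposite sign and modulus at least $a/2$, so $|\pi_M(\hat f_{\mathbf z})-f_\rho|\ge a/4$ there. Integration gives
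$$\operatorname{Err}(\hat f_{\mathbf z})\ge ca^2\ge m^{-O(\eta)}\sigma^{2s}.\tag{5.1}$$

### 5.2 Cells and blocks

For the other two constructions, place at least $cW^{-n}$ disjoint cubes of side $W$ in $V'$, and call them *cells*. The concentric cube $Q$ of side $w$ in a cell is its *block*. We put $h=1$ on the blocks. In each cell, $h$ will vanish at distance more than $W/4$ from the center $x_Q$, and $f_\rho$ will be a constant in $[0,1/2]$.

Call an expansion *local* if its centers are inputs in the cell and $\Omega(f)\le m^{A'}$. Let $f_Q$ be the part of $\hat f_{\mathbf z}$ with centers in the cell, and let
$$J(f)=\sum_{x_i\in\text{cell}}L_\tau(f(x_i)-y_i)+t\Omega(f).$$
Since $W\ge m^\eta\sigma$, the kernel between a point within $W/4$ of $x_Q$ and a point outside the cell is at most $\exp(-m^{2\eta}/32)$. Replacing $f_Q$ by another local expansion cannot decrease the objective in (1.2). Hence
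$$J(f_Q)\le J(f)+1\quad\text{for every local }f.\tag{5.2}$$
The same kernel bound gives $|\hat f_{\mathbf z}-f_Q|\le m^{-2}$ on $Q$. So, for $1/m\le a\le1$,
$$|f_Q-f_\rho|>a\text{ on half of }Q\quad\Longrightarrow\quad\int_Q(\pi_M(\hat f_{\mathbf z})-f_\rho)^2d\rho_X\ge\frac{w^na^2}8.\tag{5.3}$$

Within a cell we use the variable $u=(x-x_Q)/\sigma$, so that $Q=[-r/2,r/2]^n$, and take derivatives with respect to $u$. Write $f^\sharp(u)=e^{|u|^2/2}f(u)$. A local expansion has the form
$$f^\sharp(u)=\sum_j\beta_je^{u\cdot u_j},\qquad\beta_j=\alpha_je^{-|u_j|^2/2}.$$
The following lemma is proved in the Appendix.

**Lemma 5.** *With probability tending to one, the following hold for all blocks $Q$, all $\sigma$ attached to $w$, and all local $f$, where $v=f-f_\rho$.*

*(i) If $a\ge1/m$ and $|v|\le a$ on half of $Q$, then $\sup_Q|v|\le Ca$ and $|\partial^\nu v^\sharp(0)|\le Car^{-|\nu|}$ for $|\nu|\le k_0$.*

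*(ii) If $\ell N^{-1/2}\le a\le1$ and $\sup_Q|v|\le a$, then $\big|\sum_{x_i\in Q}\xi_i(v_i)\big|\le CNa^2$.*

*(iii) Given $k\le k_0$ and numbers $(p_\nu)_{|\nu|<k}$, there are weights $\beta_j$ on the inputs in $Q$ such that $\sum_j\beta_ju_j^\nu=p_\nu$ for $|\nu|<k$ and $\sum_j|\beta_j|\le C\max_\nu|p_\nu|r^{-|\nu|}$.*

### 5.3 A large penalty creates bias

Let $h$ vanish on $V$ outside the blocks. Take $f_\rho=c_0\chi$, where the constant $c_0\in(0,1/2]$ is small enough for the norm bound in Proposition 2. Suppose that $t\ge m^{-\eta}$.

Let $k$ be the least even integer with $r^k\le N^{-1/3}$. Then $k+2\le k_0$ and $r^k>r^2N^{-1/3}\ge\ell N^{-1/2}$. By Lemma 5(iii), there is a local $f$ with $\Omega(f)\le Cr^{-k}$ such that $f^\sharp$ and $c_0e^{|u|^2/2}$ have the same derivatives of order less than $k$ at zero. The derivatives of $f^\sharp$ of order $k$ are bounded on $Q$ by $Cr^k\Omega(f)\le C$. Hence $\sup_Q|f-c_0|\le Cr^k$.

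Assume that $|f_Q-c_0|\le a:=r^{k+3}$ on half of $Q$. The derivative of $e^{z^2/2}$ of even order $k+2$ at zero is at least one. So Lemma 5(i) gives
$$r^{k+2}\Omega(f_Q)\ge|\partial_1^{k+2}f_Q^\sharp(0)|\ge c_0-Cr\ge c_0/2.$$
Apply (5.2), and Lemma 5(ii) to both $f$ and $f_Q$. Since $Nr^{2k}\le r^{-k}$,
$$\tfrac{c_0}2\,tr^{-k-2}\le Ctr^{-k}+CNr^{2k}+1\le C(t+1)r^{-k}.$$
This implies $t\le Cr^2\le Cm^{-2\eta}$, a contradiction. Thus (5.3) applies to every block, and
$$\operatorname{Err}(\hat f_{\mathbf z})\ge c(w/W)^nr^{2k+6}\ge m^{-O(\eta)}(m\sigma^n)^{-2/3}\qquad\text{if }t\ge m^{-\eta}.\tag{5.4}$$

### 5.4 A small penalty admits outliers

Now take $f_\rho=0$ on $V$, and surround each block by a *halo* on which
$$h(x)=\frac1{m\ell|x-x_Q|^n},\qquad nw\le|x-x_Q|\le W/4.$$
Here $h\le1$, and each halo has mass $q\le C/m$. Starting at its inner radius, divide the halo into $O(\ell^3)$ shells whose radii have ratio $1+\ell^{-2}$, ignoring a last incomplete shell. Each shell has mass at least $c/(m\ell^3)$. Put
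$$Y=\min\{N,\ (m^{-\eta}W^{-n})^{1/\kappa}\}\ge m^{1/(2A)}.$$
Call a cell *exposed at shell $j$* if its halo contains exactly one input $x_*$, this input lies in the $j$th shell, and its output $y_*$ lies in $[Y,2Y]$.

Let $p$ be the mass of a shell multiplied by $\operatorname{Prob}\{Y\le e\le2Y\}$. One cell is exposed at shell $j$ with probability
$$p_1=mp(1-q)^{m-1}\ge c\ell^{-3}Y^{-\kappa}.$$
Two given cells are both exposed at shell $j$ with probability $m(m-1)p^2(1-2q)^{m-2}\le p_1^2(1+C/m)$. By Chebyshev's inequality, the number of such cells is below half its mean with probability at most $C\ell^3m^{-\eta}+C/m$. Hence, with probability tending to one, for every $j$,
$$\#\{\text{cells exposed at shell }j\}\ge c\ell^{-3}W^{-n}Y^{-\kappa}.\tag{5.5}$$

Suppose that $t<m^{-\eta}$. We show that, for a suitable $j$, all these cells have a large error.

*Step 1: choice of the shell.* Put $a_0=r(Y/N)^{1/2}$. Then $\ell N^{-1/2}\le a_0\le r$ and $Na_0^2=o(Y)$. Let $k$ be the integer determined by
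$$r^2ta_0<Yr^{2k}\le ta_0.\tag{5.6}$$
Since $m^{-A-1}\le ta_0/Y<1$, we have $1\le k\le k_0-2$. Let $R_1>0$ solve
$$e^{R_1^2/2}R_1^k=\Lambda:=tr^{-k-1}.$$
By (5.6), $Yr^k\le\Lambda\le m^C$. Therefore $R_1^2\le C\ell$ and $R_1/r\ge\min\{1/r,cY^{1/k}\}\to\infty$. So the radius $\sigma R_1$ belongs to one of the shells. Fix a cell exposed at that shell and put $R=|u_*|$. Then $R=R_1(1+O(\ell^{-2}))$, and thus
$$c\Lambda\le e^{R^2/2}R^k\le C\Lambda,\qquad R^2\le C\ell,\qquad r/R\to0.\tag{5.7}$$

*Step 2: the outlier can be fitted cheaply.* Apply Lemma 5(iii) with $p_\nu=u_*^\nu$, which gives $\sum_j|\beta_j|\le C(R/r)^{k-1}$. With $E(z)=\sum_{i\ge k}z^i/i!$, define an expansion $F$ by
$$F^\sharp(u)=e^{u\cdot u_*}-\sum_j\beta_je^{u\cdot u_j}=E(u\cdot u_*)-\sum_j\beta_jE(u\cdot u_j).$$
For $|u|\le R$, the last sum has modulus at most $C(r/R)(|u|R)^k$. At $u=u_*$ this is negligible compared with $E(R^2)\ge R^{2k}/k!$. Moreover,
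$$E(R^2)\ge ce^{R^2}\min\{1,R^{2k}\}\ge c\ell^{-k}e^{R^2}R^{2k}.$$
Consequently,
$$F(u_*)\ge c\ell^{-k}\Lambda R^k,\qquad\sup_Q|F|\le C(rR)^k,\qquad\Omega(F)\le e^{R^2/2}+C(R/r)^k.$$
The function $f=y_*F/F(u_*)$ interpolates the outlier. By (5.6) and (5.7),
$$\sup_Q|f|\le C\ell^kYr^{2k+1}/t\le a_0,\qquad\Omega(f)\le C\ell^kY(R^{-2k}+r/t).$$
If $R\le1$, then $R^{-2k}\le(rR)^{-k}\le Cr/t$. So in all cases
$$t\Omega(f)\le C\ell^kY(t+r)=o(Y).$$
In particular, $f$ is local.

*Step 3: fitting the outlier forces an error on the block.* Assume that $|f_Q|\le a:=r^6a_0$ on half of $Q$. By Lemma 5(i), $\sup_Q|f_Q|\le a_0$. Then (5.2) and Lemma 5(ii) give
$$L_\tau(f_Q(u_*)-y_*)+t\Omega(f_Q)\le CNa_0^2+t\Omega(f)+1=o(Y).$$
Hence
$$f_Q(u_*)\ge Y/2,\qquad\Omega(f_Q)\le Y/t.\tag{5.8}$$

Restrict $f_Q^\sharp$ to the line through $0$ and $u_*$. With $\beta_*,\beta_j$ now denoting its weights,
$$\Phi(z):=f_Q^\sharp(zu_*/R)=\beta_*e^{Rz}+\sum_{x_j\in Q}\beta_je^{\varsigma_jz},\qquad|\varsigma_j|\le Cr,\quad\sum_j|\beta_j|\le Y/t.$$
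Lemma 5(i) gives $|\Phi^{(i)}(0)|\le Car^{-i}$ for $i\le k+2$. Put
$$\Gamma=ar^{-k-2}+(Y/t)r^{k+2}.$$
The case $i=k+2$ yields $|\beta_*|R^{k+2}\le C\Gamma$. It follows that $|\Phi^{(k+2)}|\le C\Gamma e^{R^2}$ on $[0,R]$. By Taylor's formula and $R\ge r$, we obtain $|\Phi(R)|\le C\Gamma e^{R^2}R^{k+2}$. Using (5.7) and then (5.6),
$$f_Q(u_*)=e^{-R^2/2}\Phi(R)\le C\ell\Lambda\Gamma=C\ell\,(atr^{-2k-3}+Yr)\le C\ell rY.$$
This contradicts (5.8).

By (5.3), each of the cells considered contributes at least $w^na^2/8=r^{14}Y/(8m)$ to the error. With (5.5), we obtain for $t<m^{-\eta}$
$$\operatorname{Err}(\hat f_{\mathbf z})\ge m^{-O(\eta)}\frac{Y^{1-\kappa}}{m\sigma^n}\ge m^{-O(\eta)}\min\Big\{\frac{\sigma^{-n/\kappa}}m,\ (m\sigma^n)^{-\kappa}\Big\}.\tag{5.9}$$

### 5.5 Proofs of the remaining results

*Proof of Proposition 2.* For each $(\sigma,\lambda)$ we have (5.1) and one of (5.4) and (5.9). For small $\eta$ these imply (2.3). We used finitely many events. Their probabilities tend to one uniformly over the choices of $h$ and $f_\rho$ outside $U$. □

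*Proof of Theorem 3.* Choose disjoint cubes $U_1,U_2,\dots$ in one half of $X$. Apply Proposition 2 to $U_j$ with $A=j+1$ and $\epsilon=\delta=2^{-j}$, at a sufficiently large sample size $m_j>m_{j-1}$. Let $f_\rho$ be the sum of the resulting functions, and let $h$ equal the resulting density on each $U_j$. Spread the remaining mass uniformly over the other half of $X$. Then $h\le2$ and $\|f_\rho\|_{H^s}+\|f_\rho\|_\infty\le1$. Since $\mathscr P_m(A)$ increases with $A$, the theorem follows. □

*Proof of Corollary 1.* For (i), use Theorem 1(ii) if $n_\kappa=n+s$, in which case $\lambda=\ell^{n+4}/m$. Otherwise use Theorem 1(i) with $\min\{\kappa,1\}$ in place of $\kappa$.

For (ii), each of the three terms in the minimum in (2.3) decreases in $\sigma$. It equals $\sigma^{2s}$ at $\sigma=m^{-1/(2s+n')}$, where $n'$ is $n+s$, $n/\kappa$ and $n+2s(1/\kappa-1)$ respectively. This gives the stated bound. The third value of $n'$ is at least the second if $s\ge n/2$, and at least the first if $\kappa\le2/3$. □

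## 6 Conclusion

Over input distributions with bounded density, ℓ₁-regularized quantile regression with Gaussian kernels matches its RKHS-based counterpart up to and including Cauchy tails. Beyond that point it is polynomially slower for every admissible choice of the parameters. Two questions remain open.

- For $s<n/2$ and $2/3<\kappa<1$, we have proved the separation but not always the exact exponent. It lies between $2s/(2s+n_\kappa)$ and $2s/(2s+n'_\kappa)$. Closing the gap seems to require knowing how many cells a single outlier can disturb.

- The density in Theorem 3 vanishes on open sets, while Theorem 1(ii) shows that tails are harmless when the density is bounded below. It would be useful to find the critical tail index for intermediate classes, such as smooth densities with zeros.

## 7 Appendix

We first prove Lemma 3. The passage from small leverage to uniform control of an ℓ₁-type sum follows the idea of Talagrand [15] and Cohen and Peng [5]. We use the contraction inequality [10, Theorem 4.12]. It states that, for independent random signs $\varepsilon_i$, 1-Lipschitz functions $\varphi_i$ vanishing at zero, a bounded set of vectors $v$, and $p\ge1$,
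$$\Big\|\sup_v\Big|\sum_i\varepsilon_i\varphi_i(v_i)\Big|\Big\|_p\le2\Big\|\sup_v\Big|\sum_i\varepsilon_iv_i\Big|\Big\|_p.$$

*Proof of Lemma 3.* Condition on the inputs and fix a cube $Q$ of the partition in Section 3. All sums below run over $T_Q$, and $\phi_i=\phi(x_i)$. By (3.2) and the Lipschitz continuity of $\xi_i$ and $\Delta$, we may replace $v_i$ by $\theta\cdot\phi_i$ at a cost $O(1/m)$. For $\zeta\ge1$, let
$$\Theta_\zeta=\Big\{\theta:\ |\theta|\le\bar R,\ \sum\Delta(\theta\cdot\phi_i)\le\zeta\Big\}.$$

Put $\vartheta=G^{-1}\sum\varepsilon_i\phi_i$, $z_i=\vartheta\cdot\phi_i$ and
$$Z^2=\vartheta^\top G\vartheta=\sum z_i^2+\bar R^{-2}|\vartheta|^2.$$
For $\theta\in\Theta_\zeta$, we separate the terms with $|v_i|>1$ from the others and get
$$\Big|\sum\varepsilon_iv_i\Big|=|\theta^\top G\vartheta|=\Big|\sum z_iv_i+\bar R^{-2}\theta\cdot\vartheta\Big|\le\zeta\max_i|z_i|+(\sqrt\zeta+1)Z.$$
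Each $z_i$ is a Rademacher sum of variance at most $\phi_i^\top G^{-1}\phi_i\le\ell^{-2}$, and $\mathbb EZ^2\le d$. Take $p=\ell$. Khintchine's inequality, applied to each $z_i$ and to the coordinates of $G^{1/2}\vartheta$, gives
$$\big\|\max_i|z_i|\big\|_p\le m^{1/p}\sqrt p\,\ell^{-1}\le3\ell^{-1/2},\qquad\|Z\|_p\le\sqrt{\ell d}.$$
Symmetrization and contraction now yield
$$\Big\|\sup_{\theta\in\Theta_\zeta}\Big|\sum\big(\xi_i(v_i)-\mathbb E\xi_i(v_i)\big)\Big|\Big\|_p\le C\big(\zeta\ell^{-1/2}+\sqrt{\zeta\ell d}\big).$$
By Markov's inequality, the supremum exceeds $\exp(4)$ times this bound with probability at most $m^{-4}$.

Since $\sum\Delta(v_i)\le2m\bar R$, only $O(\ell)$ dyadic values of $\zeta$ are needed. Take a union bound over these values and the $O(m)$ cubes. With confidence $1-m^{-2}$, every cube and every $|\theta|\le\bar R$ then satisfy
$$\Big|\sum\big(\xi_i(v_i)-\mathbb E\xi_i(v_i)\big)\Big|\le\frac b4\sum\Delta(v_i)+C\ell d.$$
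Apply (3.1) and sum over the cubes. □

*Proof of Lemma 5.* We use the variable $\bar u=u/r=(x-x_Q)/w$, which does not depend on $\sigma$. By (P), $v$ is within $m^{-2}$ on $Q$ of its Taylor polynomial $P(\bar u)$ of degree $k_1$.

(i) By the multivariate Remez inequality [2], a polynomial of degree $k_1$ bounded by $2a$ on half of the unit cube is bounded by $C(n,k_1)a$ on all of it. By equivalence of norms, the coefficients of $P$ are also $O(a)$. Thus $|\partial^\nu v(0)|\le Car^{-|\nu|}$. Leibniz's rule gives the same bound for $v^\sharp$, since $r\le1$.

(ii) Put $\psi_i=\tau-\mathbf 1\{e_i<0\}$. We have the elementary estimate (compare [11])
$$|\xi_i(v)+\psi_iv|\le|v|\,\mathbf 1\{|e_i|\le|v|\}.$$
The $\psi_i$ are bounded, centered and independent of the inputs, and each block has mass $N/m$. By Bernstein's inequality and (2.2), with probability tending to one, all blocks satisfy
$$\Big|\sum_{x_i\in Q}\psi_i\bar u_i^\nu\Big|\le\ell\sqrt N\quad(|\nu|\le k_1),$$
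$$\#\{i:x_i\in Q,\ |e_i|\le a\}\le CNa\quad(N^{-1/2}\le a\le1).$$
For the second estimate it suffices to consider dyadic $a$. Each individual estimate fails with probability at most $2\exp(-c\ell^2)$, so the union bound applies. As the coefficients of $P$ are $O(a)$,
$$\Big|\sum_{x_i\in Q}\xi_i(v_i)\Big|\le Ca\ell\sqrt N+m^{-1}+CNa^2\le CNa^2.$$

(iii) For each $k\le k_0$, fix points in the interior of the unit cube that are unisolvent for polynomials of degree less than $k$. Their Vandermonde matrix keeps a bounded inverse when the points move within sufficiently small fixed balls. With probability tending to one, each of these balls contains some $\bar u_j$ in every block. Using these inputs, solve $\sum_j\beta_j\bar u_j^\nu=p_\nu r^{-|\nu|}$. □
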